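# Local Differential Privacy for Distributed Stochastic Aggregative Optimization: A Counterexample and Short Proofs of Corrected Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed aggregative optimization, each agent's cost depends on its own decision and on a network-wide aggregate. Chen and Wang proposed a locally differentially private algorithm for the stochastic version of this problem. Their main theorem asserts exact convergence, with explicit rates, for strongly convex, convex, and nonconvex objectives. That theorem cannot be proved as stated: one example refutes all three parts, for every admissible choice of parameters. We give a short proof of a corrected theorem for the same algorithm. For smooth sample losses and nonincreasing noise variances, the asserted rates hold up to an error floor, which vanishes when the gradients are affine in the aggregate. For nonlinear dependence on the aggregate, we show that a staged algorithm improves on every asserted rate, has no error floor, and spends a finite privacy budget over the infinite horizon.

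## I. Introduction

In distributed aggregative optimization [2], $m$ agents cooperate to solve

$$
\min_{x\in\Omega}F(x)=\sum_{i=1}^m f_i(x_i,g(x)),\qquad g(x)=\frac1m\sum_{i=1}^m g_i(x_i)\in\mathbb R^r. \tag{1}
$$

Here $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$ and $\Omega=\prod_i\Omega_i\subseteq\mathbb R^n$. Agent $i$ knows $f_i$ and $g_i$ only through private samples.

Chen and Wang [1] address (1) by combining Laplace noise with robust tracking of the kind introduced by Pu [3]. Their main result, [1, Theorem 1], asserts convergence to an exact solution at rates approaching $T^{-1/2}$. Its proof uses nine auxiliary lemmas. We know of no other proof and no earlier correction.

The obstacle to that result is familiar from compositional optimization [4], [5]: an unbiased estimate of $g(x)$ need not give an unbiased estimate of $\nabla f_i(x_i,g(x))$. In [1], the privacy conditions force the noise in the estimate of $g(x)$ to grow without bound, so the bias can persist. This paper makes three contributions.

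- **The theorem is false as stated.** Theorem 1 refutes all three parts, using smooth functions and no sampling noise.

- **A corrected theorem has a short proof.** Theorem 2 concerns the unchanged algorithm. It gives the asserted rates plus an explicit floor, which is zero for losses of the form used in the experiments of [1]. We treat each tracker as a linear filter with geometrically fading memory, so no coupled error recursions are needed. Conditioning on a slightly earlier iterate is borrowed from optimization with dependent noise [6]. The projected-consensus estimate is standard [7].

- **All asserted rates are attainable by a different algorithm.** Theorems 3 and 4 establish this, together with privacy, for nonlinear dependence on the aggregate. The design combines growing sample sizes [10], a growing number of consensus rounds [8], and inexact gradient descent [9].

The positive results use regularity of the individual sample losses, which [1] assumes only in its privacy analysis. No lemma of [1] is used.

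Sec. II gives the assumptions, and Sec. III gives the two algorithms. Sec. IV states the convergence results, Sec. V treats privacy, and Sec. VI concludes. The convergence proofs are in the Appendix.

*Notations:* Dropping an agent index means stacking over agents, and $m\times m$ matrices act blockwise on stacked vectors. We put $J=\mathbf 1\mathbf 1^\top/m$ and write $\Pi$ for Euclidean projection. The distribution $\mathrm{Lap}(\nu)$ has density $e^{-|s|/\nu}/(2\nu)$. Constants $C$ may change from line to line. In estimates, powers of $t$ stand for powers of $t+1$.

For random vectors, $X_t=\tilde O(t^a)$ means

$$
(\mathbb E\|X_t\|^p)^{1/p}\le C_{p,\varepsilon}\,t^{a+\varepsilon}\qquad\text{for all }p\ge1,\ \varepsilon>0 .
$$

This is a moment version of the stochastic domination notation of random matrix theory. By Hölder's inequality, exponents add under multiplication. By Minkowski's inequality, summing $O(\log^2t)$ terms with a common bound preserves the exponent.

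## II. Preliminaries and Problem Formulation

### A. Distributed stochastic aggregative optimization

Let $f_i(x,y)=\mathbb E\,h(x,y;\varphi_i)$ and $g_i(x)=\mathbb E\,l(x;\xi_i)$. In round $t\ge0$, agent $i$ receives samples $\varphi_i^t$ and $\xi_i^t$. The empirical means of $h$ and $l$ over rounds $0,\dots,t$ are denoted by $f_i^t$ and $g_i^t$. The chain rule gives

$$
\nabla_{x_i}F(x)=\nabla_xf_i(x_i,g(x))+\nabla g_i(x_i)\,\frac1m\sum_j\nabla_yf_j(x_j,g(x)). \tag{2}
$$

As in [1], $F$ has a minimizer $x^*$, with value $F^*$, and there are three cases:

- (i) each $\Omega_i$ is compact and convex, and $F$ is $\mu$-strongly convex;
- (ii) each $\Omega_i$ is compact and convex, and $F$ is convex;
- (iii) $\Omega=\mathbb R^n$, and $F$ may be nonconvex.

The first assumption is in force throughout.

**Assumption 1.** Each data stream is i.i.d., and $l$, $\nabla l$, and $\nabla h$ are unbiased. The network has $m\ge2$ agents and a doubly stochastic weight matrix $A=(a_{ij})$ with $\|A-J\|\le\rho$ for some $\rho\in(0,1)$. Initial states are bounded and independent of the data. All privacy-noise coordinates are independent of one another, of the data, and of the initial states.

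The matrix $A$ is $I+W$ in [1]. The next assumption is the Lipschitz condition of [1, Assumption 5], written in terms of gradients.

**Assumption 2.** For every sample, $\nabla h$ and $\nabla l$ are bounded by $L$ and are $L$-Lipschitz.

The corrected theorem needs only the following weaker condition. Its parameter $\kappa$ measures how far the gradient is from being affine in the aggregate.

**Assumption 3.** For every sample,

$$
\nabla h(x,y;\varphi)=c(x;\varphi)+B(x;\varphi)y+e(x,y;\varphi),\qquad \|e\|\le\kappa\le L. \tag{3}
$$

The maps $c$, $B$, $\nabla l$, and $\nabla F$ are bounded by $L$ and are $L$-Lipschitz in $x$. Unless $B\equiv0$, the same holds for $l$.

Assumption 2 implies Assumption 3 with a larger $L$: take $B=0$ and $c=\nabla h(x,0;\varphi)$, and use (2).

### B. Local differential privacy (LDP)

Two datasets of agent $i$ are *adjacent* if each of its two streams differs in at most one sample.

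**Definition 1** ([1], [11]). Agent $i$'s implementation is $\epsilon_i$-LDP if, for any fixed received messages, passing to an adjacent dataset multiplies the probability of any event concerning its sent messages by at most $e^{\epsilon_i}$.

## III. Distributed Aggregative Optimization Algorithms

Each agent keeps an estimate $\mathbf x_i^t\in\Omega$ of the whole decision vector. The matrix $R_i$ extracts the $i$th block, and $x_i^t=R_i\mathbf x_i^t$.

**Algorithm 1** (Chen and Wang [1]). In round $t$, agent $i$ computes

$$
\begin{aligned}
y_i^{t+1}&=\sum_ja_{ij}y_j^t+\sum_{j\ne i}a_{ij}\chi_j^t+\lambda_y^t\,g_i^t(x_i^t),
&\tilde y_i^t&=\frac{y_i^{t+1}-y_i^t}{\lambda_y^t},\\
z_i^{t+1}&=\sum_ja_{ij}z_j^t+\sum_{j\ne i}a_{ij}\zeta_j^t+\lambda_z^t\,\nabla_yf_i^t(x_i^t,\tilde y_i^t),
&\tilde z_i^t&=\frac{z_i^{t+1}-z_i^t}{\lambda_z^t},\\
u_i^t&=\nabla_xf_i^t(x_i^t,\tilde y_i^t)+\nabla g_i^t(x_i^t)\tilde z_i^t,\\
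\mathbf x_i^{t+1}&=\Pi_\Omega\Big(\sum_ja_{ij}\mathbf x_j^t+\sum_{j\ne i}a_{ij}\vartheta_j^t-\lambda_x^tR_i^\top u_i^t\Big).
\end{aligned}
$$

For $\bullet=x,y,z$, the stepsize is $\lambda_\bullet^t=\lambda_\bullet^0(t+1)^{-v_\bullet}>0$. The corresponding noises $\vartheta_i^t,\chi_i^t,\zeta_i^t$ have Laplace coordinates with standard deviation $\sigma_{i,\bullet}(t+1)^{-\varsigma_{i,\bullet}}>0$. Put $\varsigma_\bullet=\min_i\varsigma_{i,\bullet}$.

We call the parameters *admissible* if

$$
0<v_y<v_z<\min\{\tfrac12,v_x\},\quad v_x<1,\quad
\tfrac{v_x}2<\varsigma_{i,x}<v_x-v_z,\quad \varsigma_{i,y}<v_y,\quad \varsigma_{i,z}<v_z,
$$

and if, in cases (ii) and (iii), also $\varsigma_x>\frac12$. Every parameter choice allowed by [1, Theorem 1] is admissible.

The second algorithm also receives one sample pair and communicates once per round.

**Algorithm 2** (staged gradient descent). Fix $\delta\in(0,\frac14)$, $\sigma_i>0$, and $0<\lambda\le1/L_F$, where $L_F$ is a Lipschitz constant of $\nabla F$. Start from $x_i^{(1)}=R_i\mathbf x_i^0$, and keep the estimate $\mathbf x_i^0$ during stage 1.

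Stage $k\ge1$ lasts $3k$ rounds. Let $f_i^{(k)}$ and $g_i^{(k)}$ be the empirical means of the first $k^2$ samples. These are available when the stage starts, since $1+3k(k-1)/2\ge k^2$. To *mix* local vectors is to multiply their stack by $A^k$, which takes $k$ rounds. Each noise coordinate of agent $i$ is $\mathrm{Lap}(\sigma_ik^{\delta-1})$.

1. Mix $Y_i=g_i^{(k)}(x_i^{(k)})+\text{noise}$, obtaining $y_i$.
2. Mix $Z_i=\nabla_yf_i^{(k)}(x_i^{(k)},y_i)+\text{noise}$. Project the result onto $\{\|z\|\le L\}$, obtaining $z_i$.
3. Form $U_i=\nabla_xf_i^{(k)}(x_i^{(k)},y_i)+\nabla g_i^{(k)}(x_i^{(k)})z_i+\text{noise}$, and set $x_i^{(k+1)}=\Pi_{\Omega_i}(x_i^{(k)}-\lambda U_i)$.
4. Mix $mR_i^\top x_i^{(k+1)}$ and project onto $\Omega$. Use the result as $\mathbf x_i^t$ throughout stage $k+1$.

## IV. Convergence Accuracy and Rate Analysis

For any agent $i$, the errors in cases (i), (ii), and (iii) are, respectively,

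$$
\mathcal E_1(T)=\mathbb E\|\mathbf x_i^T-x^*\|^2,\quad
\mathcal E_2(T)=\frac1{T+1}\sum_{t=0}^T\mathbb E[F(\mathbf x_i^t)-F^*],\quad
\mathcal E_3(T)=\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla F(\mathbf x_i^t)\|^2 .
$$

For Algorithm 1, [1, Theorem 1] asserts

$$
\mathcal E_1(T)=O(T^{-\beta}),\qquad \mathcal E_2(T),\ \mathcal E_3(T)=O(T^{-(1-v_x)}), \tag{4}
$$

where $\beta=\min\{2\varsigma_x-v_x,\ \frac12-v_y+\varsigma_y,\ \frac12-v_z+\varsigma_z\}$.

**Theorem 1** (counterexample). *Let $n_i=r=1$ and $0<\kappa\le\frac14$. Take the deterministic losses*

$$
g_i\equiv0,\qquad f_i(x,y)=\sqrt{1+x^2}+\kappa\,\frac{\sin x}{1+y^2},
$$

*with $\Omega_i=[-1,1]$ in cases (i) and (ii), and $\Omega_i=\mathbb R$ in case (iii). They satisfy all the assumptions on losses and data in [1]. For every network and all admissible parameters, Algorithm 1 gives*

$$
\limsup_{T\to\infty}\mathcal E_j(T)\ge\tfrac25m\kappa^2,\qquad j=1,2,3 .
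$$

*Hence each assertion in (4) is false in general.*

The proof is in Appendix B.

**Remark 1.** The proof of [1, Lemma 9] observes that the network average of $\tilde y_i^t$ is unbiased for the empirical aggregate. It then deletes the corresponding difference of values of $\nabla_xf_i$. This moves an expectation through a nonlinear function. In fact, $\tilde y_i^t$ contains noise of size $t^{v_y-\varsigma_{j,y}}\to\infty$ from each neighbor $j$.

The noise variances are described in [1] as decaying. We make this explicit by requiring $\varsigma_y,\varsigma_z\ge0$.

**Theorem 2** (corrected theorem). *Under Assumption 3, for admissible parameters with $\varsigma_y,\varsigma_z\ge0$, Algorithm 1 satisfies*

$$
\begin{aligned}
\text{(i)}\quad&\mathcal E_1(T)\le C\big(T^{-(2\varsigma_x-v_x)}+\kappa^2\big),\\
\text{(ii)}\quad&\mathcal E_2(T)\le C\big(T^{-(1-v_x)}+\kappa\big),\\
\text{(iii)}\quad&\mathcal E_3(T)\le C\big(T^{-(1-v_x)}+\kappa^2\big),
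\end{aligned}
$$

*with $C$ independent of $T$ and $\kappa$. In particular, all of (4) holds when $\kappa=0$.*

The proof is in Appendix C.

**Remark 2.** The example in Theorem 1 satisfies (3) with $B=0$ and the same $\kappa$. The floors in (i) and (iii) therefore have the right order.

For globally bounded gradients, $\kappa=0$ forces $\nabla h$ to be independent of $y$. Assumption 3 also allows linear growth in $y$. Thus $\kappa=0$ covers $h=\|x-y\|^2$ on compact sets. It also covers the loss $\mathcal L+\gamma(\mathcal L-y)^2$ used in the experiments of [1], provided $\mathcal L$ is bounded and has a bounded Lipschitz gradient.

**Theorem 3** (exact convergence for nonlinear losses). *Suppose Assumption 2 holds and $\|l(x;\xi)-l(x;\xi')\|\le L$ for all $x,\xi,\xi'$. In the respective cases, Algorithm 2 satisfies*

$$
\mathcal E_1(T)=O(T^{-1+2\delta}),\qquad \mathcal E_2(T)=O(T^{-1/2+\delta}),\qquad \mathcal E_3(T)=O(T^{-1/2}).
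$$

The proof is in Appendix D.

Here $T$ counts rounds, and hence samples, as in (4). Admissibility forces $\beta<\frac12$ and $1-v_x<\frac12$, so a small enough $\delta$ improves on each rate in (4). The extra condition on $l$ follows from the uniform bound on $l$ used in the privacy proof of [1].

## V. Privacy Analysis

We analyze Algorithm 2 only, and make no claim about the privacy bound in [1].

**Theorem 4.** *Under the hypotheses of Theorem 3, agent $i$'s implementation of Algorithm 2 is $\epsilon_i$-LDP over the infinite horizon, where*

$$
\epsilon_i=\frac{\Delta_i}{\sigma_i}\Big(1+\frac1\delta\Big),\qquad \Delta_i=3\sqrt r\,L+2\sqrt{n_i}\,L(1+L).
$$

*Proof.* We use the usual Laplace composition argument [11]. Regard the vectors $Y_i,Z_i,U_i$ of all stages as released. Given the initial state and the received messages, every sent message is a function of these releases. The arguments $x_i^{(k)},y_i,z_i$ used in a release are functions of earlier releases.

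Fix the earlier releases. Passing to an adjacent dataset shifts the centers of $Y_i,Z_i,U_i$ in stage $k$ by at most $L/k^2$, $2L/k^2$, and $2L(1+L)/k^2$ in Euclidean norm. The total $\ell_1$ shift is at most $\Delta_i/k^2$. Multiplying the conditional Laplace densities bounds the log-likelihood ratio of any finite sequence of releases by

$$
\sum_{k\ge1}\frac{\Delta_ik^{-2}}{\sigma_ik^{\delta-1}}\le\epsilon_i .
$$

The monotone class theorem extends the resulting inequality from finite-horizon events to all events. ∎

## VI. Conclusions

The main theorem of [1] fails because growing noise enters a nonlinear gradient. For smooth sample losses, its rates survive up to a floor that vanishes when the gradients are affine in the aggregate. For nonlinear dependence, releasing fewer and more accurate statistics gives both exact convergence and a finite privacy budget.

## Appendix

For Algorithm 1, abbreviate $v=v_x$, $\varsigma=\varsigma_x$, $\alpha=v_z$, and $\lambda_t=\lambda_x^t$. Admissibility gives

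$$
\alpha+\varsigma<v<\min\{1,2\varsigma\}. \tag{5}
$$

Let $\bar x^t=\frac1m\sum_i\mathbf x_i^t$, with blocks $\bar x_i^t$, and let $D_t=\|\mathbf x^t-\mathbf 1\otimes\bar x^t\|$. Since $1\le\frac{t+1}{t-k+1}\le k+1$ for $0\le k\le t$, every real $a$ satisfies

$$
\sum_{k=0}^t\rho^k(t-k+1)^a\le C(t+1)^a. \tag{6}
$$

We also use $\sum_{t\le T}\lambda_t\le C(T+1)\lambda_T$.

### A. Auxiliary lemmas

**Lemma 1.** *Suppose $u^t=\tilde O(t^\alpha)$ in Algorithm 1. Then $D_t$ and $\bar x^{t+1}-\bar x^t$ have $L^p$ norm $O(t^{-\varsigma})$ for every $p\ge1$. For fixed $q\in\Omega$, the quantity $V_t=\mathbb E\|\mathbf x^t-\mathbf 1\otimes q\|^2$ satisfies*

$$
V_{t+1}\le V_t-2\lambda_t\,\mathbb E\langle\bar x^t-q,u^t\rangle+Ct^{-2\varsigma}. \tag{7}
$$

*Proof.* Write $\mathbf x^{t+1}=\Pi_{\Omega^m}(A\mathbf x^t+N^t)$, where $N_i^t=\sum_{j\ne i}a_{ij}\vartheta_j^t-\lambda_tR_i^\top u_i^t$. Since $\alpha-v<-\varsigma$, every $L^p$ norm of $N^t$ is $O(t^{-\varsigma})$. Projection is nonexpansive and $\bar x^t\in\Omega$, so

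$$
\big(D_{t+1}^2+m\|\bar x^{t+1}-\bar x^t\|^2\big)^{1/2}=\|\mathbf x^{t+1}-\mathbf 1\otimes\bar x^t\|\le\rho D_t+\|N^t\|.
$$

Iterating and using (6) proves the first claim. Nonexpansiveness and $\|A\|=1$ also give

$$
\|\mathbf x^{t+1}-\mathbf 1\otimes q\|^2\le\|\mathbf x^t-\mathbf 1\otimes q\|^2+2\Big\langle\bar x^t-q,\sum_iN_i^t\Big\rangle+2D_t\|N^t\|+\|N^t\|^2 .
$$

The sum $\sum_iN_i^t$ equals $-\lambda_tu^t$ plus centered noise independent of $\bar x^t$. Taking expectations gives (7). ∎

Both algorithms reuse data, so a variance bound at fixed points does not apply to their iterates. The following standard covering argument (cf. [13]) handles this dependence.

**Lemma 2.** *Let $\xi^1,\xi^2,\dots$ be i.i.d. Suppose $\psi(x;\xi)$ is centered for each $x\in S\subseteq\mathbb R^d$, and is bounded and Lipschitz in $x$, uniformly in $\xi$. For any random points $X_N\in S$ with $X_N=\tilde O(N^K)$ for some $K\ge0$,*

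$$
\frac1N\sum_{k=1}^N\psi(X_N;\xi^k)=\tilde O(N^{-1/2}).
$$

*Proof.* Working coordinatewise, assume $\psi$ is scalar and $|\psi|\le b$. The set $S\cap\{\|x\|\le N^{K+1}\}$ has a $1/N$-net of polynomial size. By Hoeffding's inequality [12], the average at a fixed point exceeds $N^{\varepsilon-1/2}$ in absolute value with probability at most $2\exp(-N^{2\varepsilon}/(2b^2))$.

The probability that this happens somewhere on the net therefore decays faster than every power of $N$. So does $\mathbb P(\|X_N\|>N^{K+1})$, by Markov's inequality. Outside these two events, the average at $X_N$ is at most $N^{\varepsilon-1/2}+C/N$ in absolute value. On them, it is at most $b$. ∎

Put $\omega=\min\{\varsigma,\frac12\}$ and $\eta=\omega+\varsigma-v$.

**Lemma 3.** *Under the hypotheses of Theorem 2, $u^t=\tilde O(t^\alpha)$. Moreover, every bounded Lipschitz map $\phi:\Omega\to\mathbb R^n$ satisfies*

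$$
\lambda_t\big|\mathbb E\langle\phi(\bar x^t),u^t-\nabla F(\bar x^t)\rangle\big|
\le Ct^{-2\varsigma}+C\lambda_t(t^{-\eta}+\kappa)\big(\mathbb E\|\phi(\bar x^t)\|^2\big)^{1/2}. \tag{8}
$$

*Proof.* If $B\equiv0$, then $\tilde y$ enters only through the bounded term $e$ in (3). In that case, omit all estimates on $l$, $G$, and $\tilde y$ below.

*Step 1: the trackers are filters.* Write $y^{t+1}=Ay^t+\lambda_y^tG^t$ and $z^{t+1}=Az^t+\lambda_z^tH^t$, with inputs

$$
G_i^t=g_i^t(x_i^t)+\frac1{\lambda_y^t}\sum_{j\ne i}a_{ij}\chi_j^t,\qquad
H_i^t=\nabla_yf_i^t(x_i^t,\tilde y_i^t)+\frac1{\lambda_z^t}\sum_{j\ne i}a_{ij}\zeta_j^t .
$$

Both noise terms are $\tilde O(t^\alpha)$, because $\varsigma_y,\varsigma_z\ge0$ and $v_y<v_z=\alpha$. Set $K_0=I$ and $K_k=A^k-A^{k-1}$ for $k\ge1$, so that $\|K_k\|\le C\rho^k$. Unrolling the recursion gives

$$
\tilde y^t=\frac{K_{t+1}y^0}{\lambda_y^t}+\sum_{k=0}^t\frac{\lambda_y^{t-k}}{\lambda_y^t}K_kG^{t-k}. \tag{9}
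$$

The same formula relates $\tilde z$ to $H$. By (3), (6), and (9), the quantities $G^t$, $\tilde y^t$, $H^t$, $\tilde z^t$, and $u^t$ are, in turn, $\tilde O(t^\alpha)$. Hence Lemma 1 applies. In particular, $\mathbf x^t=\tilde O(t)$.

*Step 2: freeze the iterate.* By enlarging $C$, it suffices to prove (8) for large $t$. Let $\tau=\lceil\log^2t\rceil$ and $\hat x=\bar x^{t-2\tau}$. Let $\mathcal G$ be generated by all the data, the initial states, and the privacy noise before round $t-2\tau$. Then $\hat x$ is $\mathcal G$-measurable. All estimates below are uniform over $s\in[t-2\tau,t]$.

Lemma 1 gives $\bar x^s-\hat x=\tilde O(t^{-\varsigma})$ and $x_i^s-\hat x_i=\tilde O(t^{-\varsigma})$. For any of $c$, $B$, $l$, and $\nabla l$, let $Q_i^s$ and $Q_i$ be agent $i$'s empirical and population means. Lemma 2 and Lipschitz continuity give

$$
Q_i^s(x_i^s)=Q_i(\hat x_i)+\tilde O(t^{-\omega}). \tag{10}
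$$

For bounded $\mathcal G$-measurable $X'$, write $X\simeq X'$ if

$$
X=X'+M+\tilde O(t^{\alpha-\omega})+O(\kappa),\qquad \mathbb E[M\mid\mathcal G]=0,\quad M=\tilde O(t^\alpha).
$$

Here $O(\kappa)$ denotes a term of norm at most $C\kappa$. This relation respects addition and obeys two further rules.

- **(a)** Suppose $X\simeq X'$ and $P=P'+\tilde O(t^{-\omega})$, where the matrix $P'$ is bounded and $\mathcal G$-measurable. Then $PX\simeq P'X'$. Indeed, $P'M$ is conditionally centered, and $(P-P')X=\tilde O(t^{\alpha-\omega})$.

- **(b)** Let $s\in[t-\tau,t]$. If a tracker's inputs at times $s-\tau,\dots,s$ are all $\simeq X'$, then its output at time $s$ is $\simeq JX'$. Indeed, $\rho^\tau$ decays faster than every power of $t$, and the stepsize ratios in (9) are $1+O(\tau/t)$ for $k\le\tau$. Keeping only those terms and replacing their ratios by $1$ costs $\tilde O(t^{\alpha-1})$. The rule now follows from $\sum_k\|K_k\|<\infty$ and $\sum_{k\le\tau}K_k=A^\tau=J+O(\rho^\tau)$.

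*Step 3: follow the algorithm.* The privacy noise in the window is centered and independent of $\mathcal G$. We obtain, in order,

$$
\begin{aligned}
G_i^s&\simeq g_i(\hat x_i)&&(t-2\tau\le s\le t)&&\text{by (10)},\\
\tilde y_i^s&\simeq g(\hat x)&&(t-\tau\le s\le t)&&\text{by (b)},\\
\nabla f_i^s(x_i^s,\tilde y_i^s)&\simeq\nabla f_i(\hat x_i,g(\hat x))&&(t-\tau\le s\le t)&&\text{by (3), (10), (a)},\\
\tilde z_i^t&\simeq\tfrac1m\textstyle\sum_j\nabla_yf_j(\hat x_j,g(\hat x))&&&&\text{by (b) applied to }H,\\
u^t&\simeq\nabla F(\hat x)&&&&\text{by (2), (10), (a)}.
\end{aligned}
$$

Since $\nabla F$ is Lipschitz, $u^t-\nabla F(\bar x^t)=M+E$, with $M$ as above and $E=\tilde O(t^{\alpha-\omega})+O(\kappa)$. By (5), $\alpha-\omega<-\eta$. Thus $E$ has $L^2$ norm at most $C(t^{-\eta}+\kappa)$, and the Cauchy–Schwarz inequality gives the last term of (8).

Finally, $\phi(\hat x)$ is $\mathcal G$-measurable, so

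$$
\lambda_t\,\mathbb E\langle\phi(\bar x^t),M\rangle=\lambda_t\,\mathbb E\langle\phi(\bar x^t)-\phi(\hat x),M\rangle=\tilde O(t^{\alpha-\varsigma-v}).
$$

This is $O(t^{-2\varsigma})$ by (5). ∎

### B. Proof of Theorem 1

Let $\Psi(x)=\sqrt{1+x^2}$. The losses have bounded first and second derivatives and no sampling variance, so the assumptions of [1] hold. The objective is $F(x)=\sum_i(\Psi(x_i)+\kappa\sin x_i)$.

On $[-1,1]$, each summand has second derivative between $2^{-3/2}-\frac14>0$ and $\frac54$. Its derivative is negative at $-1$ and equals $\kappa$ at $0$. Hence $F$ is strongly convex there, and

$$
\|x^*\|^2\ge\tfrac{16}{25}m\kappa^2,\qquad F(0)-F^*\ge\tfrac25m\kappa^2 .
$$

On $\mathbb R^m$, $F$ is coercive and nonconvex, and $\|\nabla F(0)\|^2=m\kappa^2$. We show that in every case the iterates concentrate at $0$.

Since $\nabla g_i=0$,

$$
u_i^t=\Psi'(x_i^t)+\frac{\kappa\cos x_i^t}{1+(\tilde y_i^t)^2}.
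$$

This is bounded, so Lemma 1 applies. Let $j$ be a neighbor of $i$. Condition on the initial states and on all noise up to round $t$ except $\chi_j^t$. This determines $\bar x^t$, and makes $\tilde y_i^t$ a constant plus $a_{ij}\chi_j^t/\lambda_y^t$. Its conditional density is therefore at most $Ct^{\varsigma_{j,y}-v_y}$, which tends to zero. Because $\int(1+y^2)^{-1}dy=\pi$, there are deterministic $\varepsilon_t\to0$ with

$$
\mathbb E\big[(1+(\tilde y_i^t)^2)^{-1}\,\big|\,\bar x^t\big]\le\varepsilon_t\qquad\text{for all }i.
$$

Put $S_t=\sum_i\mathbb E[\Psi(\bar x_i^t)-1]\ge0$. Convexity and $|\Psi'|\le1$ give $\bar x_i^t\Psi'(x_i^t)\ge\Psi(\bar x_i^t)-1-2D_t$. Since also $|x|\le\Psi(x)$,

$$
\mathbb E\langle\bar x^t,u^t\rangle\ge(1-\varepsilon_t)S_t-m\varepsilon_t-Ct^{-\varsigma}.
$$

Apply (7) with $q=0$ and use $2\varsigma>v$. For large $t$,

$$
\lambda_tS_t\le V_t-V_{t+1}+o(\lambda_t).
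$$

Summing and dividing by $(T+1)\lambda_T$ gives $\frac1{T+1}\sum_{t\le T}S_t\to0$.

Together with $\mathbb ED_t\to0$, this shows that $\mathbf x_i^t\to0$ in probability when $t$ is drawn uniformly from $\{0,\dots,T\}$ and $T\to\infty$. In each case the error function is bounded and continuous on $\Omega$. Therefore

$$
\frac1{T+1}\sum_{t\le T}\mathcal E_1(t)\to\|x^*\|^2,\qquad \mathcal E_2(T)\to F(0)-F^*,\qquad \mathcal E_3(T)\to m\kappa^2 .
$$

Each limit is at least $\frac25m\kappa^2$. ∎

### C. Proof of Theorem 2

By (5), $2\omega>v$, so $\lambda_tt^{-2\eta}\le Ct^{-2\varsigma}$. For any fixed $\gamma>0$, Young's inequality therefore bounds the right side of (8) by

$$
\gamma\lambda_t\,\mathbb E\|\phi(\bar x^t)\|^2+C(t^{-2\varsigma}+\lambda_t\kappa^2). \tag{11}
$$

In cases (i) and (ii), take $q=x^*$ and $\phi(x)=x-x^*$.

**(i) Strongly convex $F$.** Optimality of $x^*$ gives $\langle\nabla F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$. Combine (7) with (11) for $\gamma=\mu/2$, and use $V_t=m\,\mathbb E\|\bar x^t-x^*\|^2+\mathbb ED_t^2$. This gives

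$$
V_{t+1}\le\Big(1-\frac{\mu\lambda_t}m\Big)V_t+C\lambda_tb_t,\qquad b_t=(t+1)^{v-2\varsigma}+\kappa^2 .
$$

Since $0<v<1$, all large $t$ satisfy $\mu\lambda_t\le m$ and $b_{t+1}\ge(1-\frac{\mu\lambda_t}{2m})b_t$. Induction yields $V_t\le C'b_t$, for any $C'\ge2mC/\mu$ large enough to cover the initial times. Finally, $\mathcal E_1(T)\le V_T$.

**(ii) Convex $F$.** Convexity, (7), and (8) give

$$
2\lambda_t\,\mathbb E[F(\bar x^t)-F^*]\le V_t-V_{t+1}+C\big(t^{-2\varsigma}+t^{-v-\eta}+\lambda_t\kappa\big).
$$

Replacing $\bar x^t$ by $\mathbf x_i^t$ costs $C\lambda_t\mathbb ED_t\le Ct^{-2\varsigma}$. Both powers are summable, because $\varsigma>\frac12$ and $v+\eta=\frac12+\varsigma$. Sum over $t\le T$ and divide by $(T+1)\lambda_T$.

**(iii) Nonconvex $F$.** There is no projection, so $\bar x^{t+1}-\bar x^t$ equals $-\lambda_tu^t/m$ plus centered noise independent of $\bar x^t$. Smoothness and Lemma 1 give

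$$
\mathbb EF(\bar x^{t+1})\le\mathbb EF(\bar x^t)-\frac{\lambda_t}m\,\mathbb E\langle\nabla F(\bar x^t),u^t\rangle+Ct^{-2\varsigma}.
$$

Using (11) with $\phi=\nabla F$ and $\gamma=\frac12$, we get

$$
\frac{\lambda_t}{2m}\,\mathbb E\|\nabla F(\bar x^t)\|^2\le\mathbb EF(\bar x^t)-\mathbb EF(\bar x^{t+1})+C(t^{-2\varsigma}+\lambda_t\kappa^2).
$$

Also $\|\nabla F(\mathbf x_i^t)\|^2\le2\|\nabla F(\bar x^t)\|^2+CD_t^2$. Sum over $t\le T$, use $F\ge F^*$ and $2\varsigma>1$, and divide by $(T+1)\lambda_T$. ∎

### D. Proof of Theorem 3

*Gradient error.* Apart from its noise, each $U_i$ is bounded. Hence $x^{(k)}=\tilde O(k)$, and every vector mixed in stage $k$ is $\tilde O(k)$. Mixing therefore returns the exact average up to an error $\rho^k\tilde O(k)$. In particular, $\mathbf x_i^t-x^{(k)}$ is exponentially small in every $L^p$ during stage $k$, so it suffices to analyze $x^{(k)}$.

By Lemma 2 with $N=k^2$, all sampling errors in stage $k$ are $\tilde O(k^{-1})$. The added noises are $\tilde O(k^{\delta-1})$. Lipschitz continuity gives, in turn,

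$$
y_i=g(x^{(k)})+\tilde O(k^{\delta-1}),\qquad
z_i=\frac1m\sum_j\nabla_yf_j(x_j^{(k)},g(x^{(k)}))+\tilde O(k^{\delta-1}).
$$

The projection defining $z_i$ cannot increase the error, because the displayed average has norm at most $L$. By (2), the error $e_k=U-\nabla F(x^{(k)})$ is $\tilde O(k^{\delta-1})$. Its $L^2$ norm is thus $O(k^{2\delta-1})$.

*Descent.* Write $x=x^{(k)}$, $x^+=x^{(k+1)}$, and $d_k=\|x^{(k)}-x^*\|$. Smoothness and the optimality condition of the projection give

$$
\begin{aligned}
F(x^+)&\le F(x)+\langle\nabla F(x),x^+-x\rangle+\tfrac1{2\lambda}\|x^+-x\|^2,\\
\langle U,x^+-x^*\rangle&\le\tfrac1{2\lambda}\big(d_k^2-d_{k+1}^2-\|x^+-x\|^2\big).
\end{aligned}
$$

In cases (i) and (ii), add these inequalities and use convexity, with $\mu=0$ in case (ii):

$$
2\lambda\big(F(x^+)-F^*\big)\le(1-\lambda\mu)d_k^2-d_{k+1}^2+2\lambda\|e_k\|d_{k+1}. \tag{12}
$$

Round $T$ lies in a stage $K\asymp\sqrt T$. Each stage up to $K$ has weight at most $3K/(T+1)=O(1/K)$ in the time averages.

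**(i)** The left side of (12) is nonnegative, so $d_{k+1}\le\sqrt{1-\lambda\mu}\,d_k+2\lambda\|e_k\|$. Iterating in $L^2$ as in (6) gives $\mathbb Ed_K^2=O(K^{4\delta-2})=O(T^{-1+2\delta})$.

**(ii)** Since $d_k$ is bounded, summing (12) gives $\sum_{k\le K}\mathbb E[F(x^{(k)})-F^*]=O(K^{2\delta})$. Hence $\mathcal E_2(T)=O(K^{2\delta-1})=O(T^{-1/2+\delta})$.

**(iii)** Here $x^+=x-\lambda U$, and the smoothness inequality becomes

$$
F(x^+)\le F(x)-\tfrac\lambda2\|\nabla F(x)\|^2+\tfrac\lambda2\|e_k\|^2 .
$$

Since $\delta<\frac14$, the series $\sum_k\mathbb E\|e_k\|^2$ converges. As $F\ge F^*$, so does $\sum_k\mathbb E\|\nabla F(x^{(k)})\|^2$. Hence $\mathcal E_3(T)=O(1/K)=O(T^{-1/2})$. ∎
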